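# Nearly sharp stability thresholds for a variance-reduced damped L-BFGS method with restarted momentum

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Gao, Zhang, Fu, and Wang recently combined damped limited-memory BFGS (L-BFGS) updates, variance reduction, and restarted three-sequence momentum for smooth nonconvex finite sums. We study how far their parameter restrictions can be relaxed. We consider constant step sizes $\lambda$ and $(1-\theta)\lambda$ with $0\le\theta\le1/2$, epoch length $q$, and memory $M$. The smoothness constant $L$, the scaling safeguard $\delta$, and the damping parameter $\varpi$ are fixed, with $(1-\varpi)L\ge\delta$. Put $\Gamma=1+((1-\varpi)L/(\varpi\delta))^2$. We show that stability is governed by
$$\min\big\{q\lambda,\ \theta(1+\lambda\Gamma^M)\sqrt{q\lambda}\big\}.$$
If this quantity exceeds a constant multiple of $M$, the method diverges on a noise-free problem in two variables. If it and $\lambda$ are at most $\mathrm e^{-C\sqrt M}$ and the mini-batches are large enough, the method converges on every problem. Under the original momentum rule $\theta=1/(4q)$ and with such batches, the step-size threshold valid for all epoch lengths is therefore $\Gamma^{-M/2}$, up to a factor $\mathrm e^{O(\sqrt M)}$. The original analysis requires $\lambda=O(\Gamma^{-2M})$. For fixed memory and parameters independent of the accuracy $\varepsilon$, the complexity $O(n^{2/3}\varepsilon^{-2})$ is attainable if and only if $\theta=O(n^{-1/6})$.

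**Keywords:** nonconvex stochastic optimization; limited-memory BFGS; variance reduction; momentum restart; lower bound

**Mathematics Subject Classification:** 65K05, 90C26, 90C53

## 1. Introduction

This paper concerns the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1.1}$$
where the components are smooth and possibly nonconvex.

The stochastic variance reduced gradient method (SVRG) [1] finds an $\varepsilon$-stationary point of (1.1) with $O(n+n^{2/3}\varepsilon^{-2})$ component gradients [2]. Moritz et al. [3] combined SVRG with L-BFGS, and Wang, Ma, Goldfarb, and Liu [4] treated nonconvex problems by damping the curvature pairs. The three-sequence momentum of Ghadimi and Lan [5] was analyzed with restarts in [6], and it was added to a stochastic quasi-Newton method in [7]. In [6, 7], the relative difference between the two step sizes is bounded by the decaying momentum coefficient.

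Wang, Gao, Zhang, Fu, and Wang [8] joined these ingredients with a modified secant equation in the method M-SMdLBFGS-VR, and proved the complexity $O(n^{2/3}\varepsilon^{-2})$. Their parameter choice [8, Remark 5.1] has constant step sizes $\lambda$ and $\beta=(1-\theta)\lambda$, and it is restrictive in two ways. First, the momentum strength $\theta=1/(4q)$ vanishes as the epoch length $q$ grows. Second, $\lambda$ is at most of order $\Gamma^{-2M}$, where $M$ is the memory and
$$\Gamma:=1+\Big(\frac{(1-\varpi)L}{\varpi\delta}\Big)^2. \tag{1.2}$$
For $L=1$ and the values $\delta=10^{-3}$, $\varpi=1/4$ used in [8], we have $\Gamma\approx9\cdot10^6$.

The second restriction comes from a uniform eigenvalue bound for the L-BFGS matrices, an approach also used in [3, 4, 7]. Safeguards that control these eigenvalues are studied in [9, 10]. These works give sufficient conditions. They do not decide whether the iterates can generate an exponentially large matrix, or whether such a matrix prevents convergence.

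We answer both questions for the method of [8]. Its gradients are evaluated at extrapolated points $z_k$, while its curvature pairs are measured at the points $x_k$. Momentum keeps $z_k$ moving when $x_k$ has almost stopped, so the last $M$ pairs of an epoch can make the matrix as large as $\Gamma^M$. The restart then moves $z_k$ to $x_k$, and the matrix amplifies the resulting jump in the gradient. The strength of this effect is measured by
$$\Xi:=\theta\,(1+\lambda\Gamma^M)\sqrt{q\lambda}. \tag{1.3}$$

Our contributions hold for constant step sizes with $\theta\le1/2$ and for $(1-\varpi)L\ge\delta$. The constants depend on $L$ and on the damping and secant parameters.

- If $q\lambda\ge CM$ and $\Xi\ge C$, the method diverges on a smooth function of two variables that is bounded below, for every batch size (Theorem 4.1).
- Conversely, let $Q=\mathrm e^{C\sqrt M}$ and $\lambda\le1/Q$. The method converges if $q\lambda\le1/Q$, or if $\Xi\le1/Q$ and the batches are large enough (Theorem 5.1). Both the form of (1.3) and the base $\Gamma$ are thus optimal, up to a subexponential factor.
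- For fixed $M$ and parameters independent of $\varepsilon$, the momentum strength can be raised from the order $n^{-1/3}$ used in [8] to $n^{-1/6}$, and no further, without losing the $n^{2/3}$ rate. Under the rules $\theta=1/(4q)$ and $b\ge q^2$, where $b$ is the batch size, the factor $\Gamma^{2M}$ in the complexity bound of [8] improves to $\Gamma^{2M/3}\mathrm e^{O(\sqrt M)}$ when $n\ge\Gamma^{8M}$. Under the same rules, the complexity is $\Omega(n\varepsilon^{-2}/M)$ when $n\le\Gamma^{3M/2}$ (Theorem 5.2).

Our use of determinants is modelled on the self-correction argument of Byrd and Nocedal [11] for full BFGS. Prescribing the iterates first and constructing the function afterwards is the approach of Dai [12] and Mascarenhas [13].

Section 2 states the method and the assumptions. Section 3 bounds the response of the search direction to changes in the gradient. Section 4 constructs the divergent examples. Section 5 proves convergence and derives the complexity bounds.

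## 2. Preliminaries

This section fixes the setting and records the geometry of the momentum scheme.

**Assumption 2.1.** *Each $f_i$ is twice continuously differentiable with an $L$-Lipschitz gradient, and $f^*:=\inf f>-\infty$.*

An *instance* is such a problem together with a starting point $x_0$.

**Assumption 2.2.** *The constants $\delta,\tau,\tau_{\max}>0$ and $\varpi\in(0,1)$ satisfy $(1-\varpi)L\ge\delta$. The integers $M,q,b$ are positive. The step sizes are $\lambda\in(0,1]$ and $\beta=(1-\theta)\lambda$, with $0\le\theta\le1/2$.*

Both assumptions hold throughout. The letters $c,C$ denote positive constants that depend only on $L,\delta,\varpi,\tau,\tau_{\max}$.

We now restate Algorithms 1 and 2 of [8]. Write $k=rq+t$ with $0\le t<q$, let $I_r=\{rq,\dots,rq+q-1\}$, and put $\tilde x_r=x_{rq}$. At the start of epoch $r$, set $y_{rq}=\tilde x_r$. At iteration $k$, draw $b$ indices $\xi_k$ uniformly with replacement, and let $f_{\xi_k}$ be the average of these components. Then compute
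$$z_k=\frac{t\,y_k+2x_k}{t+2},\qquad g_k=\nabla f_{\xi_k}(z_k)-\nabla f_{\xi_k}(\tilde x_r)+\nabla f(\tilde x_r),$$
$$d_k=H_kg_k,\qquad x_{k+1}=x_k-\lambda d_k,\qquad y_{k+1}=z_k-\beta d_k.$$

The curvature data are
$$s_k=x_{k+1}-x_k,\qquad \hat y_k=\nabla f_{\xi_k}(x_{k+1})-\nabla f_{\xi_k}(x_k),\qquad \tilde y_k=(1+\tau_k)\hat y_k.$$
If $s_k^T\hat y_k\le0$, then $\tau_k=0$ and $\gamma_{k+1}=\delta$. Otherwise, with $\gamma_{\max}=\delta+(1+\tau_{\max})L$,
$$\tau_k=\min\Big\{\tau_{\max},\ \tau\frac{[2f_{\xi_k}(x_k)-2f_{\xi_k}(x_{k+1})+s_k^T(\nabla f_{\xi_k}(x_k)+\nabla f_{\xi_k}(x_{k+1}))]_+}{s_k^T\hat y_k}\Big\},$$
$$\gamma_{k+1}=\min\big\{\gamma_{\max},\max\{\|\tilde y_k\|^2/s_k^T\tilde y_k,\ \delta\}\big\}.$$
The damped vector is $\bar y_k=\varphi_k\tilde y_k+(1-\varphi_k)\gamma_{k+1}s_k$, where
$$\varphi_k=\frac{(1-\varpi)\gamma_{k+1}\|s_k\|^2}{\gamma_{k+1}\|s_k\|^2-s_k^T\tilde y_k}\quad\text{if } s_k^T\tilde y_k<\varpi\gamma_{k+1}\|s_k\|^2,$$
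and $\varphi_k=1$ otherwise. Put $\rho_k=1/s_k^T\bar y_k$ and $U_k=I-\rho_ks_k\bar y_k^T$. With $p=\min\{M,k\}$, the L-BFGS matrix is
$$H_k=\gamma_k^{-1}W_kW_k^T+X_kX_k^T,\qquad W_k=U_{k-1}\cdots U_{k-p}, \tag{2.1}$$
where $X_k$ has the columns $\sqrt{\rho_i}\,U_{k-1}\cdots U_{i+1}s_i$ for $k-p\le i<k$.

As in [8], the memory is kept across epochs. Two details are left open there. We fix any $\gamma_0\in[\delta,\gamma_{\max}]$. If $s_k=0$, which never happens in our divergent examples, we set $\rho_k=0$ and $\bar y_k=0$.

After $N$ epochs, the output is $z_\zeta$, with $\zeta$ uniform on $\{0,\dots,K-1\}$ and $K=Nq$. Let $\mathbb E_k$ denote expectation given the history before $\xi_k$ is drawn. This history determines $z_k$ and $H_k$. By [8, Lemmas 5.1 and 5.2], the error $e_k=g_k-\nabla f(z_k)$ satisfies
$$\mathbb E_ke_k=0,\qquad \mathbb E_k\|e_k\|^2\le\frac{L^2}{b}\|z_k-\tilde x_r\|^2. \tag{2.2}$$

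**Definition 2.1.** *An instance is divergent for given parameters if all its components are equal, $f(\tilde x_r)\to+\infty$, and $\inf_k\|\nabla f(z_k)\|>0$.*

The run on such an instance is deterministic and does not depend on $n$ or $b$.

**Definition 2.2.** *Fix $n$ and all parameters. Let $N_\varepsilon$ be the least $N$ such that $\mathbb E\|\nabla f(z_\zeta)\|^2\le\varepsilon^2$ on every instance with $f(x_0)-f^*\le1$, and let $N_\varepsilon=\infty$ if there is none. The complexity constant is*
$$\mathcal C:=\limsup_{\varepsilon\to0}\ \varepsilon^2N_\varepsilon(n+2qb).$$

Here $n+2qb$ is the cost of an epoch as counted in [8, (5.61)]. Counting the gradients in $\hat y_k$ as well changes $\mathcal C$ by a factor of at most two.

Multiplying $f,L,\delta,\gamma_0$ by a common factor changes neither the iterates nor $\Gamma$. **In all proofs we therefore assume $\varpi\delta=1$.** Then $L>\delta>1$ and $\Gamma-1=(1-\varpi)^2L^2\ge\varpi^{-2}$.

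**Lemma 2.1.** *Let $w_t=(t+1)(t+2)$. For $k=rq+t$,*
$$x_k-z_k=\frac{\theta}{w_t}\sum_{j<t}w_js_{rq+j},\qquad z_{k+1}-z_k=c_ks_k+v_k, \tag{2.3}$$
*where*
$$(c_k,v_k)=\begin{cases}\big(1-\theta\frac{t+1}{t+3},\ \frac{2}{t+3}(x_k-z_k)\big),&t\le q-2,\\ (1,\ x_k-z_k),&t=q-1.\end{cases}$$
*Moreover, for $rq\le k\le rq+q$,*
$$\|z_k-\tilde x_r\|\le\sum_{j=rq}^{k-1}\|s_j\|,\qquad \sum_{j\in I_r}\|v_j\|\le\theta\sum_{j\in I_r}\|s_j\|. \tag{2.4}$$

*Proof.* We have $z_{rq}=x_{rq}$. Within an epoch,
$$x_{k+1}-z_{k+1}=\frac{t+1}{t+3}(x_k-z_k+\theta s_k),\qquad \frac{t+1}{t+3}=\frac{w_t}{w_{t+1}}.$$
This gives (2.3) and the first part of (2.4).

Each $v_k$ is a nonnegative combination of the steps in its epoch. Summing the second identity in (2.3) over $I_r$ shows that the coefficients of $s_j$ add up to $1-c_j\le\theta$. This gives the second part. □

## 3. Sensitivity of the damped L-BFGS search directions

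In this section, we show that a small step size allows $H_k$ to be exponentially large only after an abrupt change in the gradient. We also bound the amplification of that change.

**Lemma 3.1.** *If $s_k\ne0$ and $\|\hat y_k\|\le L\|s_k\|$, then*
$$\|s_k\|^2\le s_k^T\bar y_k\le\gamma_{\max}\|s_k\|^2,\qquad \|s_k\|^2\|\bar y_k\|^2\le\Gamma(s_k^T\bar y_k)^2.$$
*If $\hat y_k=\kappa s_k$ with $|\kappa|\le1/(1+\tau_{\max})$, then $H_{k+1}s_k=s_k$.*

*Proof.* Drop the indices and scale the vectors so that $\|s\|=1$. The damping rule gives $s^T\bar y=\max\{s^T\tilde y,\varpi\gamma\}\in[1,\gamma_{\max}]$. The tangent of the angle between $s$ and $\bar y$ is at most $\varphi\|\tilde y\|/(\varpi\gamma)$.

If $s^T\hat y\le0$, then $\tilde y=\hat y$, $\gamma=\delta$, and $\varphi\le1-\varpi$. The tangent is at most $(1-\varpi)L$.

If $s^T\hat y>0$, both $\gamma_{\max}$ and $\|\tilde y\|^2/s^T\tilde y$ are at least $\|\tilde y\|$. Hence $\gamma\ge\|\tilde y\|$, and the tangent is at most $1/\varpi$. In both cases its square is at most $\Gamma-1$.

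Under the last hypothesis, $\gamma=\delta$ and $\bar y=s$. The secant equation $H_{k+1}\bar y_k=s_k$ completes the proof. □

**Lemma 3.2.** *Let $A=2+2M\Gamma\gamma_{\max}$. For any sequence of pairs with $\|\hat y_i\|\le L\|s_i\|$,*
$$A^{-1}I\preceq H_k,\qquad X_kX_k^T\preceq H_k\preceq A(I+X_kX_k^T). \tag{3.1}$$

*Proof.* By Lemma 3.1, $\rho_i\|\bar y_i\|^2\le\Gamma\gamma_{\max}$. A BFGS update increases $H^{-1}$ by at most $\rho_i\bar y_i\bar y_i^T$, so $H_k^{-1}\preceq\gamma_{\max}(1+M\Gamma)I\preceq AI$.

Let $Y_k$ have the columns $\sqrt{\rho_i}\,\bar y_i$ for $k-p\le i<k$. Telescoping the product in (2.1) gives $W_k=I-X_kY_k^T$. Therefore
$$W_kW_k^T\preceq2I+2M\Gamma\gamma_{\max}X_kX_k^T.$$
The remaining bounds follow from (2.1) and $\gamma_k\ge1$. □

Define $a_k=g_k^Td_k$ and $T_k=\|d_k\|^2/a_k$, with $T_k=0$ if $g_k=0$. Then
$$\|d_k\|\le T_k\|g_k\|,\qquad A^{-1}\|g_k\|^2\le a_k\le T_k\|g_k\|^2,\qquad T_k\le\|H_k\|. \tag{3.2}$$
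For $R\ge M$, define
$$\Psi_R(X)=\det(I+XX^T/R)=\det(I+X^TX/R).$$
This quantity is at least one, and deleting a column does not increase it.

**Lemma 3.3.** *For $R\ge M$ and any matrix $X$ with $d$ rows,*
$$\Psi_R([U_kX,\ \sqrt{\rho_k}s_k])\le\mathrm e^{1/M}\Gamma\,\Psi_R(X). \tag{3.3}$$
*Along a run of the method,*
$$\Psi_R(X_{k+1})\le\frac{\mathrm e^{1/M}\Gamma\,\Psi_R(X_k)}{\max\{1,T_k/(AR)\}}, \tag{3.4}$$
$$\Psi_R(X_k)\le\mathrm e\Gamma^M,\qquad \|H_k\|\le AR\,\Psi_R(X_k). \tag{3.5}$$
*In particular, $\|H_k\|\le\mathrm eAM\Gamma^M$.*

*Proof.* If $s_k=0$, then (3.3) and (3.4) are immediate. Otherwise let $u=s_k/\|s_k\|$ and $\Pi=I-uu^T$. By Lemma 3.1, $U_k=\Pi-uv^T$ with $v\perp u$ and $\|v\|^2\le\Gamma-1$. Thus $U_k^TU_k=\Pi+vv^T$.

With $Z=\Pi X$, the matrix determinant lemma gives
$$\Psi_R(U_kX)=\Psi_R(Z)\big(1+v^TZ(RI+Z^TZ)^{-1}Z^Tv\big)\le\Gamma\,\Psi_R(Z).$$
The number $\Psi_R(Z)$ is the determinant of the compression of $D=I+XX^T/R$ to $u^\perp$. By Cramer's rule, it equals $\Psi_R(X)\,u^TD^{-1}u$, where $u^TD^{-1}u\le1$. The appended column has norm at most one, so it contributes a factor of at most $1+1/R\le\mathrm e^{1/M}$. This proves (3.3).

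For $X=X_k$, (3.1) gives $H_k\preceq AR\,D$. Hence
$$u^TD^{-1}u\le AR\,u^TH_k^{-1}u=AR/T_k,$$
which proves (3.4). The same comparison gives the second part of (3.5). The first part follows by building $X_k$ from the empty matrix with at most $M$ applications of (3.3). □

Inequality (3.4) shows that long steps are rare, because each of them reduces the determinant. The next proof shows that the determinant barely grows at the other steps, as long as the gradient varies slowly.

**Lemma 3.4.** *There is a number $Q_1\in[1,\mathrm e^{C\sqrt M}]$ with the following property. Suppose that $\lambda\le1/Q_1$ and that numbers $\eta_j\ge0$ satisfy*
$$\|g_{j+1}-g_j\|\le\lambda L\|d_j\|+\eta_j\qquad(0\le j<k). \tag{3.6}$$
*Then either $\|H_k\|\le Q_1$, or there is an index $j\ge0$ with $k-M\le j<k$ such that*
$$\|g_j\|\le Q_1\eta_j\qquad\text{and}\qquad\|d_k\|\le Q_1\Gamma^M\eta_j.$$

*Proof.* Put
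$$Q_0=AM\mathrm e^{\sqrt M},\qquad \sigma=\frac1{16M^2AQ_0},\qquad R=\frac{Q_0}{\sigma^2},\qquad n_0=3(1+\log\Gamma)\sqrt M,$$
and $Q_1=\mathrm e^6LAR\sigma^{-1}\Gamma^{2n_0+2}$. Then $Q_1\le\mathrm e^{C\sqrt M}$ and $\lambda LAR\le\sigma$. Let $p=\min\{M,k\}$.

*Step 1: counting long steps.* Call $i$ *long* if $T_i>Q_0$. Suppose that $\ell$ indices in $[k-p,k]$ are long. Multiplying the inequalities (3.4) for $\Psi_M$ over this interval and using (3.5), we get
$$\mathrm e^{\ell\sqrt M}\le\mathrm e\Gamma^M(\mathrm e^{1/M}\Gamma)^{M+1}\le\mathrm e^3\Gamma^{3M}.$$
Hence $\ell\le n_0$.

*Step 2: quiet steps.* Call $i<k$ *disturbed* if $\eta_i\ge\sigma\|g_i\|$. Call it *quiet* if it is not disturbed and neither $i$ nor $i+1$ is long. For a quiet $i$, we have $g_i\ne0$ and $\|g_{i+1}-g_i\|\le2\sigma\|g_i\|$.

Let $X$ consist of any columns of $X_i$ that remain in memory at time $i+1$, and put $X'=U_iX$. By (3.1) and (3.2),
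$$\|X^Tg_i\|\le\sqrt{Q_0}\|g_i\|,\qquad \|X'^Tg_{i+1}\|\le2\sqrt{Q_0}\|g_i\|,\qquad \frac{\|d_i\|}{a_i}\le\frac{AQ_0}{\|g_i\|}.$$
For every vector $u$, the difference $(X-X')u$ is a multiple of $d_i$. Its inner product with $g_i$ therefore determines its length:
$$\begin{aligned}\|(X-X')u\|&=\frac{\|d_i\|}{a_i}\,\big|g_i^TXu-g_{i+1}^TX'u+(g_{i+1}-g_i)^TX'u\big|\\ &\le\frac{3\sqrt R\|u\|+2\|X'u\|}{16M^2}\le\frac{(R\|u\|^2+\|X'u\|^2)^{1/2}}{4M^2}.\end{aligned}$$
By the triangle inequality,
$$RI+X'^TX'\preceq\Big(1-\frac1{4M^2}\Big)^{-2}(RI+X^TX).$$
These matrices have order at most $M$. Taking determinants and appending the new column yields
$$\Psi_R([U_iX,\ \sqrt{\rho_i}s_i])\le\mathrm e^{2/M}\Psi_R(X). \tag{3.7}$$

*Step 3: a window without disturbed indices.* Suppose that no index in $[k-p,k-1]$ is disturbed. Then all but at most $2n_0$ of these indices are quiet. Build $X_k$ from the empty matrix, using (3.7) at the quiet indices and (3.3) at the others. This gives $\Psi_R(X_k)\le\mathrm e^2\Gamma^{2n_0}$, and (3.5) gives $\|H_k\|\le Q_1$.

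*Step 4: a window with a disturbed index.* Let $j$ be the last disturbed index in $[k-p,k-1]$. Then $\|g_j\|\le\eta_j/\sigma\le Q_1\eta_j$. Put $\pi_i=\max\{1,T_i/(AR)\}$.

All but at most $2n_0+2$ indices in $[j,k]$ are quiet, and $\pi_i=1$ at the quiet ones. Use (3.7) at the quiet indices and (3.4) at the others. Since $\Psi_R(X_{k+1})\ge1$, we obtain
$$\prod_{i=j}^k\pi_i\le\mathrm e^4\Gamma^{2n_0+2}\Psi_R(X_j)\le\mathrm e^5\Gamma^{2n_0+2}\Gamma^M.$$
Since $\lambda LT_i\le\sigma\pi_i$, (3.6) gives $\|g_{i+1}\|\le(1+2\sigma)\pi_i\|g_i\|$ for $j<i<k$. It also gives $\|g_{j+1}\|\le(1+2\sigma)\pi_j\eta_j/\sigma$. Consequently,
$$\|d_k\|\le AR\pi_k\|g_k\|\le\frac{AR}{\sigma}(1+2\sigma)^M\eta_j\prod_{i=j}^k\pi_i\le Q_1\Gamma^M\eta_j.\qquad\square$$

## 4. Divergence under restarted momentum

In this section, we construct the divergent instances. We use the following extension theorem of Wells [14]; see also [15]. Let $E\subset\mathbb R^d$ be closed, and let $F:E\to\mathbb R$ and $G:E\to\mathbb R^d$ satisfy
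$$F(y)-F(x)-\tfrac12(G(x)+G(y))^T(y-x)\le\tfrac L4\|y-x\|^2-\tfrac1{4L}\|G(y)-G(x)\|^2 \tag{4.1}$$
for all $x,y\in E$. Then $F$ extends to a function on $\mathbb R^d$ whose gradient is $L$-Lipschitz and equals $G$ on $E$.

Write $\mathbf e=(1,0)^T$. We first find $M$ pairs that attain the growth rate $\Gamma$.

**Lemma 4.1.** *There are points $p_0=0,p_1,\dots,p_M\in\mathbb R^2$ with $\|p_{j+1}-p_j\|=1$, and a compactly supported $F\in C^\infty(\mathbb R^2)$ with an $L$-Lipschitz gradient and $\nabla F(p_M)=0$, such that the following holds. The pairs*
$$s=p_{j+1}-p_j,\qquad \hat y=\nabla F(p_{j+1})-\nabla F(p_j)\qquad(0\le j<M)$$
*satisfy $s^T\hat y=0$ and produce a matrix $H_*$ with*
$$H_*\mathbf e=\mu\mathbf e,\qquad \mu\ge\varpi\Gamma^M/4.$$

*Proof.* Let $L'=(1-\frac1{2M})L$, and define $\psi\in(0,\pi/2)$ by $\tan\psi=(1-\varpi)L'$. Take unit vectors $u_0,u_1$ at angle $\psi$. Define unit vectors $u_i'\perp u_i$ by $u_{1-i}=\cos\psi\,u_i+\sin\psi\,u_i'$. Then
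$$u_{1-i}'=\sin\psi\,u_i-\cos\psi\,u_i'.$$
The linear map defined by $Bu_i=L'u_i'$ is symmetric, since $u_1^TBu_0=L'\sin\psi=u_0^TBu_1$. For $i,j\ge0$, we have
$$\|B(iu_0+ju_1)\|^2=L'^2(i^2+j^2-2ij\cos\psi)\le L'^2\|iu_0+ju_1\|^2. \tag{4.2}$$

Let the increments $p_{j+1}-p_j$ alternate between $u_0$ and $u_1$. At the points $p_j$, prescribe the values and gradients of $\frac12(x-p_M)^TB(x-p_M)$. For two distinct points, the left side of (4.1) is zero, and the right side is positive by (4.2).

Extend these data affinely to small closed discs around the points. By continuity, (4.1) still holds. Next, prescribe zero data outside a large disc. For a point $x$ in a small disc and an exterior point $y$, the left side of (4.1) is $O(\|y\|)$ in absolute value, while the right side grows quadratically. So (4.1) holds throughout if the large radius is big enough.

Apply the extension theorem, and convolve with a smooth probability density of small support. This preserves the Lipschitz constant and the gradients at the $p_j$, and it gives $F$.

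For $s=u_i$ we have $\hat y=L'u_i'\perp s$. Hence $\gamma=\delta$, $\varphi=1-\varpi$, and $\bar y=u_i+\tan\psi\,u_i'$. The corresponding matrix $U$ satisfies
$$Uu_i'=u_i'-\tan\psi\,u_i=-u_{1-i}'/\cos\psi.$$
By (2.1),
$$\|H_*\|\ge\delta^{-1}(\cos\psi)^{-2M}\ge\varpi\Big(1-\frac1{2M}\Big)^{2M}\Gamma^M\ge\varpi\Gamma^M/4.$$
Finally, rotate the plane so that $\mathbf e$ is an eigenvector for the largest eigenvalue. □

Put $\nu=\lambda/(4(1+\tau_{\max}))$. A *profile* is a smooth function $h:\mathbb R\to\mathbb R$ with $|h'|\le4\nu$. It defines the function
$$f_h(x)=-\frac1\lambda\int_0^{\mathbf e^Tx}h(u)\,du, \tag{4.3}$$
whose Hessian has norm at most $1/(1+\tau_{\max})\le L$.

Suppose that $s_{k-1}$ is a nonzero multiple of $\mathbf e$ and that $\nabla f=\nabla f_h$ at $x_{k-1}$, $x_k$, and $z_k$. If all components are equal, Lemma 3.1 gives $H_k\mathbf e=\mathbf e$, whatever the older pairs are. Hence
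$$s_k=h(\mathbf e^Tz_k)\,\mathbf e. \tag{4.4}$$

The first example uses only the restart.

**Lemma 4.2.** *If $\theta^2q\nu\ge16$, there is a divergent instance on $\mathbb R^2$.*

*Proof.* Prescribe $x_0=0$, $s_0=\mathbf e/\gamma_0$, and $s_k=\mathbf e$ for $k\ge1$. The points $z_k$ move in the direction $\mathbf e$. Since $\sum_{j<t}w_j=tw_t/3$, (2.3) gives
$$\|z_{rq+q}-z_{rq+q-1}\|=1+\theta(q-1)/3\ge\theta q/3\qquad(r\ge1).$$
A tent function of slope $4\nu$ on such a gap has area at least $\nu\theta^2q^2/9\ge16q/9$. So there is a smooth nonnegative function, supported inside the gap, with slope at most $4\nu$ and integral $3q/2$.

Let $h$ equal one minus the sum of these functions over $r\ge1$, and take $f=f_h$. Then $h(\mathbf e^Tz_k)=1$ for all $k$. By (4.4), the method follows the prescribed steps, and $\|\nabla f(z_k)\|=1/\lambda$. In each epoch after the first, $f$ increases by $q/(2\lambda)$. Moreover, $f\ge-2q/\lambda$ everywhere. □

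The second example lets $H_*$ amplify the jump at the restart.

**Lemma 4.3.** *Let $\mu$ be as in Lemma 4.1. Suppose that $\theta>0$ and*
$$q\ge4M+6,\qquad \nu q\ge8\log\frac{12}{\nu\theta},\qquad \nu\mu\ge100,\qquad \theta\nu\mu\sqrt{q\nu}\ge4800. \tag{4.5}$$
*Then there is a divergent instance on $\mathbb R^2$.*

*Proof.* Each epoch after the first will consist of one long uphill step, a slow descent, and a small copy of the path in Lemma 4.1. Put
$$J=100\sqrt{q/\nu},\qquad h_*=J/\mu,\qquad m=q-M,\qquad t_0=\lceil q/2\rceil.$$
By (4.5),
$$\max\{1,h_*\}\le\frac{\nu J}{100},\qquad h_*\le\frac{\nu\theta q}{48},\qquad m-1-t_0\ge\frac q4. \tag{4.6}$$

*Step 1: a one-dimensional model of an epoch.* Let $l_0=1/\gamma_0$ for the first epoch and $l_0=J$ for all later epochs. For some $\varrho\in[1-\nu,1-\nu/2]$, put
$$l_t=\varrho^{\max\{0,t-t_0\}}\quad(1\le t<m),\qquad l_t=0\quad(m\le t<q).$$
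Following (2.3), define
$$\hat x_t=\sum_{j<t}l_j,\qquad \hat z_t=\sum_{j<t}\Big(1-\theta\frac{w_j}{w_t}\Big)l_j.$$
Then $0=\hat z_0<\dots<\hat z_{q-1}<\hat x_m$. For $t>t_0$, we have $\sum_{j<t}w_jl_j\ge t_0^3/3\ge q^3/24$. Lemma 2.1 therefore gives
$$\hat z_{t+1}-\hat z_t\ge\frac{l_t}2,\qquad \hat z_m-\hat z_{m-1}\ge\frac\theta{12},\qquad \hat x_m-\hat z_{q-1}\ge\frac{\theta q}{48}. \tag{4.7}$$
Also, $l_{m-1}\le\mathrm e^{-\nu q/8}\le\nu\theta/12$.

For $j<m\le t<q$, the difference $\hat z_t-\hat x_j$ is a polynomial in $\varrho$ with leading coefficient $1-\theta w_{m-1}/w_t>0$. We fix $\varrho$ so that none of these differences vanishes, for either value of $l_0$.

*Step 2: the profile.* Define a piecewise linear function on $[0,\hat x_m]$ by the values
$$h(\hat z_t)=l_t\quad(1\le t<q),\qquad h(\hat x_m-h_*/\nu)=0,\qquad h(\hat x_m)=h_*.$$
Take $h(0)=1$ for the first epoch and $h(0)=h_*$ for the later ones. The nodes are correctly ordered by (4.6) and (4.7).

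For $1\le t\le m-2$, we have $|l_t-l_{t+1}|\le\nu l_t$, so the slope on $[\hat z_t,\hat z_{t+1}]$ is at most $2\nu$ in absolute value. All the other slopes are at most $\nu$. Here we use that $\hat z_1=(1-\theta/3)J\in[5J/6,J]$ in the later epochs.

For the first epoch, the integral of $h$ is at most $q+h_*^2/(2\nu)\le2q$. For the later epochs, it is at most
$$\frac{\nu J^2}{100}+\frac J6+q+\frac{h_*^2}{2\nu}\le\frac{\nu J^2}{50}=200q.$$
In the later epochs, subtract a tent function of slope $2\nu$ on $[0,\hat z_1]$. Its area is $\nu\hat z_1^2/2\ge\nu J^2/3$. The integral becomes negative, and all slopes are at most $3\nu$.

Finally, approximate $h$ uniformly by a smooth function of slope at most $4\nu$ that has the same values at $\hat z_0,\dots,\hat z_{q-1},\hat x_m$ and is constant near these points. This is done by flattening $h$ on short intervals and mollifying. The integral for the later epochs stays negative.

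*Step 3: the function on $\mathbb R^2$.* For a small $\omega>0$, prescribe $x_0=0$ and
$$s_{rq+t}=l_t\mathbf e\quad(0\le t<m),\qquad s_{rq+m+j}=\omega(p_{j+1}-p_j)\quad(0\le j<M).$$
These steps determine all $x_k$ and $z_k$. Relative to $x_{rq}$, the points of epoch $r$ equal $\hat x_t\mathbf e$ and $\hat z_t\mathbf e$ for $t\le m$. For $t>m$, they differ from them by $O(\omega)$, uniformly in $r$.

Place a copy of the function from Step 2 starting at each $\mathbf e^Tx_{rq}$. Consecutive copies overlap or miss each other by $O(\omega)$, and both equal $h_*$ near the junction. For small $\omega$, they join to form a profile, which we extend by $h=1$ on $(-\infty,0]$.

Consider discs centered at $z_{rq+m},\dots,z_{rq+q-1}$ and $x_{rq+m}$, for all $r$. By the choice of $\varrho$, there is a common radius, independent of $\omega$, such that for small $\omega$:

- the discs are disjoint, and $f_h$ is affine on each of them;
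- the disc at $x_{rq+m}$ contains $x_{rq+m},\dots,x_{rq+q}$, the last of which equals $z_{rq+q}$;
- apart from these points and the centers, the discs contain no $x_k$ or $z_k$.

Add to $f_h$ the functions $\omega^2F((x-x_{rq+m})/\omega)$. For small $\omega$, each is supported in the disc at $x_{rq+m}$, so the sum has an $L$-Lipschitz gradient. This fixes the values and gradients at all $x_k$, and hence all the pairs and all the matrices $H_k$.

At each center $z_k$, the gradient is so far zero. Add a smooth function supported in its disc whose gradient at $z_k$ is $-H_k^{-1}s_k/\lambda$. By Lemma 3.2, this vector has norm at most $A\omega/\lambda$. We can take a linear function times a fixed cutoff, so the added function and its Hessian are $O(\omega)$. For small $\omega$, the resulting function $f$ is smooth and has an $L$-Lipschitz gradient.

*Step 4: verification.* We check by induction that the method takes the prescribed steps.

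- At $k=0$, the step is $h(0)\mathbf e/\gamma_0=l_0\mathbf e$.
- At $k=rq$ with $r\ge1$, the memory holds the pairs of Lemma 4.1 multiplied by $\omega$, so $H_k=H_*$. Since $\nabla F(p_M)=0$, the gradient at $z_k=x_k$ is $\nabla f_h(x_k)=-h_*\mathbf e/\lambda$. The step is $\mu h_*\mathbf e=J\mathbf e$.
- For $1\le t<m$, (4.4) gives the step $l_t\mathbf e$.
- For $m\le t<q$, the gradient at $z_k$ was defined to give the prescribed step.

The function $f-f_h$ is uniformly $O(\omega)$. By Step 2, for small $\omega$, the function $f_h$ increases by a fixed positive amount in each epoch after the first, and $f_h\ge-Cq/\lambda$. Hence $f$ is bounded below and $f(\tilde x_r)\to+\infty$.

For $t<m$, the norms $\|\nabla f(z_k)\|$ take finitely many positive values. For $t\ge m$, they are at least $\omega/(\lambda\mathrm eAM\Gamma^M)$ by Lemma 3.3. □

Lemmas 4.2 and 4.3 correspond to the two terms of $\Xi$. Together they give the lower bound.

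**Theorem 4.1.** *Under Assumption 2.2, there is a constant $C_0\ge1$, depending only on $L,\delta,\varpi,\tau_{\max}$, with the following property. If*
$$q\lambda\ge C_0M\qquad\text{and}\qquad\theta(1+\lambda\Gamma^M)\sqrt{q\lambda}\ge C_0,$$
*then these parameters have a divergent instance with $f\in C^\infty(\mathbb R^2)$. On this instance, for all $n$, $b$, and $N$,*
$$\mathbb E\|\nabla f(z_\zeta)\|^2\ge\frac{c\,(f(x_0)-f^*)}{q\lambda}.$$

*Proof.* If $\theta^2q\nu\ge16$, apply Lemma 4.2. Otherwise $\theta\sqrt{q\lambda}<8\sqrt{1+\tau_{\max}}$, so for large $C_0$ we have
$$\theta\lambda\Gamma^M\sqrt{q\lambda}\ge C_0/2\ge1.$$
Since $\mu\ge\varpi\Gamma^M/4$, the fourth condition in (4.5) holds for large $C_0$. It implies the third, because $\theta\sqrt{q\nu}<4$. The first follows from $q\ge q\lambda\ge C_0M$. For the second, we use $1/(\theta\lambda)\le\Gamma^M\sqrt{q\lambda}$ to obtain
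$$8\log\frac{12}{\nu\theta}\le CM+4\log(q\lambda)\le\nu q$$
when $C_0$ is large. So Lemma 4.3 applies.

In both examples, $f(x_0)-f^*\le Cq/\lambda$, and at least half of the points $z_k$ in each epoch have gradient norm $1/\lambda$. This gives the last assertion. □

**Remark 4.1.** *The run in Lemma 4.3 has $\|H_k\|\ge c\Gamma^M$ at every restart, while Lemma 3.3 gives $\|H_k\|\le CM^2\Gamma^M$ on every run. Thus $\Gamma$ is the best possible base in the eigenvalue bound of [8, Lemma 5.7].*

## 5. Convergence and complexity analysis

In this section, we show that the two conditions of Theorem 4.1 are sharp up to a factor $\mathrm e^{O(\sqrt M)}$. We begin with short epochs.

**Lemma 5.1.** *Let $Q_2=16LAQ_1^2$. If $q\lambda\le1/Q_2$, then on every sample path*
$$\sum_{k<K}\|\nabla f(z_k)\|^2\le\frac{6A(f(x_0)-f^*)}{\lambda}.$$

*Proof.* Put $\kappa=2Lq\lambda Q_1\le1/(8AQ_1)$ and $D_r=\|\nabla f(\tilde x_r)\|$. If $D_r=0$, the method stays at $\tilde x_r$ from then on. We therefore consider only epochs with $D_r>0$.

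We prove by induction that $\|H_k\|\le Q_1$. Suppose that this holds before time $k$. For $rq\le j\le\min\{k,rq+q\}$, induction on $j$ and (2.4) give
$$\|g_j-\nabla f(\tilde x_r)\|\le L\|z_j-\tilde x_r\|\le L\lambda Q_1\sum_{i=rq}^{j-1}\|g_i\|\le\kappa D_r. \tag{5.1}$$
At $j=rq+q$, the first inequality uses $g_j=\nabla f(z_j)$.

Take $\eta_j=\|g_{j+1}-g_j\|$. For $j\in I_r$ with $j<k$, (5.1) gives
$$Q_1\eta_j\le2\kappa Q_1D_r\le D_r/4<\|g_j\|.$$
This excludes the second alternative in Lemma 3.4, so $\|H_k\|\le Q_1$.

By (3.1) and (5.1), we have $\nabla f(\tilde x_r)^Td_j\ge7D_r^2/(8A)$ for $j\in I_r$. Smoothness now gives
$$f(\tilde x_{r+1})-f(\tilde x_r)\le-\frac{7q\lambda D_r^2}{8A}+2L(q\lambda Q_1D_r)^2\le-\frac{3q\lambda D_r^2}{4A}.$$
Since $\|\nabla f(z_j)\|\le2D_r$ on $I_r$, summing over $r$ proves the lemma. □

For long epochs, the restart disturbs only a few iterations, whereas sampling disturbs all of them. We measure the two effects in different norms. For a random sequence $u=(u_k)_{k<K}$, define
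$$|u|_1^2=\sum_r\mathbb E\Big(\sum_{k\in I_r}\|u_k\|\Big)^2,\qquad |u|_2^2=\sum_k\mathbb E\|u_k\|^2,\qquad |u|_\infty^2=\sum_r\mathbb E\max_{k\in I_r}\|u_k\|^2.$$
These are finite, since there are finitely many sample paths. We have $|u|_2\le|u|_1\le\sqrt q\,|u|_2$. Delaying a sequence, with zeros at negative indices, does not increase $|u|_2$. It at most doubles $|u|_1$, because a shifted epoch meets at most two epochs.

Below, $Q\ge Q_2$ is a number to be chosen. The notation $\lesssim$ hides a factor $\mathrm e^{C\sqrt M}$ that does not depend on $Q$. We write $G_k=\nabla f(z_k)$ and $S=\sum_{k<K}\mathbb Ea_k$. By (2.2) and (3.2),
$$|G|_2^2\le|g|_2^2\le AS. \tag{5.2}$$

**Lemma 5.2.** *Suppose that $q\lambda\ge1/Q_2$, $\lambda\le1/Q$, $\Xi\le1/Q$, and $b\ge(Qq\lambda\Gamma^M)^2$. If $Q\ge\mathrm e^{C\sqrt M}$ with $C$ large enough, then*
$$|s|_2^2\lesssim\frac{\lambda S}{Q},\qquad |v|_1\lesssim\frac{\sqrt{\lambda S}}{Q},\qquad |e|_2\lesssim\frac{\sqrt S}{Q\Gamma^M},\qquad |G|_\infty\lesssim\sqrt{\lambda S}. \tag{5.3}$$

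*Proof.* By (2.2) and (2.4),
$$|v|_1\le\theta|s|_1,\qquad |e|_2\le L\sqrt{q/b}\,|s|_1. \tag{5.4}$$
By (2.3), condition (3.6) holds with $\eta_j=L\|v_j\|+\|e_j\|+\|e_{j+1}\|$. In the first alternative of Lemma 3.4, we have $\|d_k\|^2\le Q_1a_k$. In either alternative, therefore, $\|s_k\|\le s_k'+s_k''$, where
$$s_k'=\lambda\sqrt{Q_1a_k}+2\lambda Q_1\Gamma^M\sum_{j=k-M}^{k}\|e_j\|,\qquad s_k''=\lambda LQ_1\Gamma^M\sum_{j=k-M}^{k-1}\|v_j\|.$$
From (5.4) and the hypotheses,
$$|s'|_2\lesssim\lambda\sqrt S+\frac{|s|_1}{Q\sqrt q},\qquad |s''|_1\lesssim\theta\lambda\Gamma^M|s|_1\le\frac{|s|_1}{Q\sqrt{q\lambda}}.$$
Since $q\lambda\ge1/Q_2$, it follows that
$$|s|_1\le\sqrt q\,|s'|_2+|s''|_1\lesssim\lambda\sqrt{qS}+|s|_1/Q.$$
For large $Q$, the last term can be absorbed into the left side. Hence
$$|s|_1\lesssim\lambda\sqrt{qS},\qquad |s'|_2\lesssim\lambda\sqrt S,\qquad |s''|_1\lesssim\sqrt{\lambda S}/Q. \tag{5.5}$$
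The first three bounds in (5.3) follow from (5.4), (5.5), $\lambda\le1/Q$, and $\theta\sqrt{q\lambda}\le1/Q$.

For the fourth, let $\ell=\min\{q,\lceil1/\lambda\rceil\}$. Then $\ell\le2/\lambda$ and $1/\ell\lesssim\lambda$. Given $k\in I_r$, take $\ell$ consecutive indices in $I_r$ that include $k$. Let $i$ minimize $\|G_i\|$ among them, and use $\|G_k\|\le\|G_i\|+L\|z_k-z_i\|$. With (2.3), this gives
$$|G|_\infty\le\frac{|G|_2}{\sqrt\ell}+L\big(\sqrt\ell\,|s'|_2+|s''|_1+|v|_1\big)\lesssim\sqrt{\lambda S}.\qquad\square$$

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, there is a number $Q=\mathrm e^{C\sqrt M}$ with the following property. Suppose that $\lambda\le1/Q$ and that one of the following holds:*

*(a) $q\lambda\le1/Q$;*

*(b) $\theta(1+\lambda\Gamma^M)\sqrt{q\lambda}\le1/Q$ and $b\ge(Qq\lambda\Gamma^M)^2$.*

*Then, for every $K=Nq$,*
$$\mathbb E\|\nabla f(z_\zeta)\|^2\le\frac{CM\,(f(x_0)-f^*)}{\lambda K}. \tag{5.6}$$

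*Proof.* Since $A\le CM$, Lemma 5.1 covers every case with $q\lambda\le1/Q_2$, including (a). So assume (b) and $q\lambda\ge1/Q_2$.

By smoothness and (2.3),
$$f(z_{k+1})\le f(z_k)+c_kG_k^Ts_k+G_k^Tv_k+L\|s_k\|^2+L\|v_k\|^2.$$
The coefficient $c_k\in[1/2,1]$ is deterministic. By (2.2),
$$\mathbb E_k[G_k^Ts_k]=-\lambda G_k^TH_kG_k=-\lambda\,\mathbb E_k[a_k-e_k^TH_ke_k]\le0.$$
Summing over $k$ and using $\|H_k\|\le\mathrm eAM\Gamma^M$, we obtain
$$f^*-f(x_0)\le-\frac{\lambda S}2+\frac{\lambda}{2}\mathrm eAM\Gamma^M|e|_2^2+|G|_\infty|v|_1+L|s|_2^2+L|v|_1^2.$$
By Lemma 5.2, each of the last four terms is $\lesssim\lambda S/Q$. Choose $Q=\mathrm e^{C\sqrt M}$ so large that their sum is at most $\lambda S/4$. Then $S\le4(f(x_0)-f^*)/\lambda$, and (5.2) gives (5.6). □

We next apply the two theorems to the momentum rule of [8].

**Corollary 5.1.** *Let $\theta=1/(4q)$, and put*
$$\lambda_q=\min\Big\{1,\ \max\big\{q^{-1},\ (q\Gamma^{-2M})^{1/3}\big\}\Big\}.$$
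*If $\lambda\le\lambda_q/Q^2$ and $b\ge(Qq\lambda\Gamma^M)^2$, then (5.6) holds on every instance. If $4C_0M\lambda_q\le\lambda\le1$, there is a divergent instance. Moreover,*
$$\Gamma^{-M/2}\le\min_q\lambda_q\le2\Gamma^{-M/2}.$$

*Proof.* Here
$$\Xi=\tfrac14\Big(\sqrt{\lambda/q}+\sqrt{\lambda^3\Gamma^{2M}/q}\Big).$$
If $\lambda\le\lambda_q/Q^2$, then $\lambda\le Q^{-2}$. In addition, either $q\lambda\le Q^{-2}$ or $\Xi\le(Q^{-1}+Q^{-3})/4$. So Theorem 5.1 applies.

If $4C_0M\lambda_q\le\lambda\le1$, then $\lambda_q<1$. Hence $q\lambda\ge4C_0M$ and $\Xi\ge(4C_0M)^{3/2}/4\ge C_0$, so Theorem 4.1 applies.

The two terms in the maximum are equal at $q=\Gamma^{M/2}$. Rounding this value up gives the last assertion. □

We finally translate these thresholds into bounds on the complexity constant of Definition 2.2.

**Theorem 5.2.** *Let Assumption 2.2 hold, and let the parameters be independent of $\varepsilon$.*

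*(i) Every parameter choice has $\mathcal C\ge c\,\theta^2n$. Conversely, for every $n$, $M$, and $\theta\in[0,1/2]$, some choice of $q,b,\lambda$ has*
$$\mathcal C\le C_M(n^{2/3}+\theta^2n),$$
*where $C_M$ does not depend on $n$ or $\theta$. For fixed $M$, the order $n^{2/3}$ is thus attainable if and only if $\theta=O(n^{-1/6})$.*

*(ii) Every choice with $\theta=1/(4q)$ and $b\ge q^2$ has*
$$\mathcal C\ge c\min\big\{n/M,\ n^{5/9}\Gamma^{2M/3}\big\}.$$
*In particular, $\mathcal C\ge cn/M$ when $n\le\Gamma^{3M/2}$. When $n\ge\Gamma^{8M}$, some such choice has*
$$\mathcal C\le\mathrm e^{C\sqrt M}\,n^{2/3}\Gamma^{2M/3}.$$

*Proof.* Whenever (5.6) holds on every instance, we have $\mathcal C\le CM(n/q+b)/\lambda$.

If a divergent instance exists, then $\mathcal C=\infty$. Indeed, replacing $f$ by $\omega^2f(\cdot/\omega)$ rescales the run, and it makes $f(x_0)-f^*\le1$ for small $\omega$.

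For a general lower bound, take a profile equal to $2\lambda\varepsilon$ on $(-\infty,1/(4\varepsilon)]$ that decreases to zero on the next interval of length $C\varepsilon$ and then stays zero. For $f=f_h$ and $x_0=0$, we have $f(x_0)-f^*=1/2+O(\varepsilon^2)$. By (4.4), the steps have length at most $2\lambda\varepsilon$, and $\|\nabla f(z_k)\|=2\varepsilon$ for $k\le1/(8\lambda\varepsilon^2)$. Therefore
$$\mathcal C\ge c\Big(\frac n{q\lambda}+\frac b\lambda\Big). \tag{5.7}$$

(i) If $\mathcal C<\infty$, then $\theta^2q\nu<16$ by Lemma 4.2, and (5.7) gives $\mathcal C\ge c\theta^2n$. For the upper bound, read $\theta^{-2}$ as $\infty$ when $\theta=0$, and choose
$$q=\lceil\min\{n^{1/3},\theta^{-2}\}\rceil,\qquad \lambda=\min\{\Gamma^{-M},1/(8Q^2)\},\qquad b=\lceil Q^2q^2\rceil.$$
Then $\theta^2q\le2$ and $\Xi\le2\sqrt{2\lambda}\le1/Q$, so Theorem 5.1(b) applies. Moreover, $n/q\le n^{2/3}+\theta^2n$ and $q^2\le4n^{2/3}$.

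(ii) Put $u=q\lambda$. If $\mathcal C<\infty$, Theorem 4.1 gives $u<C_0M$ or $\Xi<C_0$. In the first case, (5.7) gives $\mathcal C\ge cn/M$.

In the second case, $\lambda^2\Gamma^M/(4\sqrt u)\le\Xi<C_0$. Hence
$$b/\lambda\ge u^2/\lambda^3\ge c\,u^{5/4}\Gamma^{3M/2}.$$
By (5.7) and the weighted arithmetic–geometric mean inequality,
$$\mathcal C\ge c\,(n/u)^{5/9}\big(u^{5/4}\Gamma^{3M/2}\big)^{4/9}=c\,n^{5/9}\Gamma^{2M/3}.$$

For the upper bound, choose
$$\lambda=Q^{-2},\qquad q=\lceil(n\Gamma^{-2M})^{1/3}\rceil,\qquad b=\lceil q^2\Gamma^{2M}\rceil.$$
Since $n\ge\Gamma^{8M}$, we have $q\ge\Gamma^{2M}$ and $\lambda_q=1$. So Corollary 5.1 applies, and $n/q+b\le Cn^{2/3}\Gamma^{2M/3}$. □

**Remark 5.1.** *The analysis in [8] assumes $\lambda\le\underline\mu/(8L\bar\mu^2)$ and uses $b\ge270q^2L^2\bar\mu^2\lambda$, where its eigenvalue bounds satisfy $\underline\mu\le C$ and $\bar\mu\ge c\Gamma^M$. The resulting bound on $\mathcal C$ is at least $c\,n^{2/3}\Gamma^{2M}$. Our divergent examples lie outside the parameter range of [8] and do not contradict its convergence theorem.*

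## 6. Conclusions

For constant step sizes with $\theta\le1/2$, and for $(1-\varpi)L\ge\delta$, we have located the stability boundary of M-SMdLBFGS-VR with large batches up to a factor $\mathrm e^{O(\sqrt M)}$. The exponential dependence on the memory is real. It arises without sampling noise, because the restart feeds a jump in the gradient to a matrix built from pairs measured along a different sequence. Under the momentum rule of [8], the step size valid for all epoch lengths can be increased from order $\Gamma^{-2M}$ to $\Gamma^{-M/2}$, up to this factor, and no further.

Some questions remain open. The factor $\mathrm e^{O(\sqrt M)}$ depends on $L/\delta$, so the sharpness in $M$ is asymptotic. We have not shown that the batch condition in Theorem 5.1 is necessary, and the powers of $n$ in Theorem 5.2(ii) do not match. Variable step sizes, and variants that clear the memory at each restart, are not covered.
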